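# The limit action of the reward-inaction automaton in a non-discrete space of actions: dimension two is critical

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear reward-inaction automaton with constant step $\varepsilon$, acting on a subset of $\mathbb R^m$, tries finitely many actions and then repeats one of them forever. We find the limit law, as $\varepsilon\to0$, of the loss of this action and of its rank among the actions tried. In a smooth environment the loss has order $\varepsilon$ for $m=1$, $\varepsilon\log(1/\varepsilon)$ for $m=2$ and $\varepsilon^{2/m}$ for $m\ge3$. The limit laws are of arcsine, exponential and Weibull type, and the first two are universal. The probability of keeping the best action tried has a positive limit if and only if $m\ge3$.

## 1. Introduction

A learning automaton is called $\varepsilon$-optimal when its final average penalty can be brought arbitrarily close to the minimum by reducing the step. This property does not say what a given step costs, or where the automaton ends.

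For two actions, the linear reward-inaction scheme goes back to Norman (1968) and Shapiro and Narendra (1969). For finitely many actions, the probability of ending at a wrong one was bounded by Norman (1968) and Lakshmivarahan and Thathachar (1976). Lamberton, Pagès and Tarrès (2004) studied two actions with constant and with decreasing steps. These bounds require the best action to have positive initial probability and to be separated from the others. Both requirements fail in a continuum.

Rivero (2003) extended the scheme to subsets of $\mathbb R^m$, characterized it by absolute expediency, and stated, without a rate, that suitable steps make it nearly optimal. Here we take the step to be constant and ask two questions. How good is the action finally chosen? Is it the best one that the automaton has tried?

Let $X$ be the excess penalty probability of the final action, divided by the largest reward probability. For an environment with a non-degenerate minimum, the answers as $\varepsilon\to0$ are as follows.

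| Dimension | Limit law | Mean of $X$ | Rank among the actions tried |
|---|---|---|---|
| $m=1$ | $e^{-2X/\varepsilon}$ is arcsine | $\varepsilon\log2$ | of order $\varepsilon^{-1/2}$ |
| $m=2$ | $2X/(\varepsilon\log(1/\varepsilon))$ is standard exponential | $\frac12\varepsilon\log(1/\varepsilon)$ | of order $\log(1/\varepsilon)$ |
| $m\ge3$ | $\varepsilon^{-2/m}X$ is Weibull | $\mathrm{const}\cdot\varepsilon^{2/m}$ | geometric |

For $m\le2$ the limit law of the loss depends neither on the initial distribution nor on the curvature at the optimum.

The closest related work is in population genetics, where absorption is called fixation. Kimura (1962) found the fixation probability for two types in the diffusion approximation. For finitely many types, Overall and Waxman (2024) gave an expansion, and Yuzbashyan, Feigel and Morozov (2026) gave a recursive solution. Smerlak and Youssef (2017) obtained limit laws for a continuum of types in an infinite population, where fixation does not occur. We have not found the laws above in either literature. Steps that vary with the state, which Rivero also considers, are not treated here.

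Several tools are borrowed. Exponential test functions are those of Norman and Kimura. The contour functional of Section 3 is modelled on the Markov–Krein correspondence (Kerov (1998)). The differential equation of Section 4 is the usual Laplace equation of a continuous-state branching process, and treating a rare type as a branching process goes back to Haldane (1927).

## 2. Reinforcement scheme

Let $\mathcal A\subseteq\mathbb R^m$ be a Borel set of actions, with measurable penalty probabilities $c_\alpha$. At trial $n$ the automaton draws $\alpha(n)$ from $P_n$. It receives a penalty, $\beta(n)=1$, with probability $c_{\alpha(n)}$, and a reward, $\beta(n)=0$, otherwise. Then
$$P_{n+1}=P_n+\varepsilon\,(1-\beta(n))\,(\delta_{\alpha(n)}-P_n),\qquad 0<\varepsilon\le1/2. \tag{1}$$

Let $c^*<1$ be the essential infimum of $c$ under $P_0$. The *loss* of an action is $x(\alpha)=(c_\alpha-c^*)/(1-c^*)$. We write $\mu$ for its law under $P_0$ and assume that, for some $a,\gamma>0$,
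$$\mu[0,x]\sim a\,x^\gamma\qquad(x\to0). \tag{2}$$

We call the environment *regular* if the following conditions hold.

(i) The function $c$ has an interior minimizer $\alpha^*$, near which it is $C^2$ with positive definite Hessian, and it is bounded away from $c_{\alpha^*}$ outside every neighbourhood of $\alpha^*$.

(ii) $P_0$ has a density that is continuous and positive at $\alpha^*$.

The sublevel sets of $c$ are then asymptotically ellipsoids, so (2) holds with $\gamma=m/2$.

**Lemma 1** *From any initial measure with positive probability of reward, there is almost surely an action $\alpha_\varepsilon$ such that $P_n(\{\alpha_\varepsilon\})\to1$ and $\alpha(n)=\alpha_\varepsilon$ for all large $n$.*

PROOF: Put $r=1-c$, and write $P(g)=\int g\,dP$. Since $P_n(r)>0$ for every $n$, there are infinitely many rewards. From a state $P$, the next rewarded action $\alpha$ has law $rP/P(r)$, so $r(\alpha)\ge P(r)/2$ with probability at least $1/2$. In that case, after $k$ consecutive rewards to $\alpha$, the next reward also goes to $\alpha$ with probability at least
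$$\frac{1-(1-\varepsilon)^k}{1+(1-\varepsilon)^k}.$$
The product over $k\ge1$ is positive and does not depend on $P$. By Lévy's zero-one law, all but finitely many rewards go to a single action $\alpha_\varepsilon$.

Consequently $P_n(r)\to r(\alpha_\varepsilon)>0$, the number of rewards grows linearly, and $1-P_n(\{\alpha_\varepsilon\})$ is summable. By the conditional Borel–Cantelli lemma, $\alpha(n)$ differs from the last rewarded action only finitely often. ■

Our object is $X=x(\alpha_\varepsilon)$. Its scale will be
$$\sigma=\varepsilon\quad(\gamma<1),\qquad \sigma=\varepsilon\log(1/\varepsilon)\quad(\gamma=1),\qquad \sigma=\varepsilon^{1/\gamma}\quad(\gamma>1).$$
Limits are taken as $\varepsilon\to0$ unless stated otherwise. Constants $C$ do not depend on $\varepsilon$.

Let the trials occur at the times of a Poisson process of rate $1/(\varepsilon(1-c^*))$; this does not change $X$. The law $\nu_t$ of the loss under the current measure is a Markov jump process with bounded rates and generator
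$$\mathcal LG(\nu)=\frac1\varepsilon\int(1-x)\,[G(\nu+\varepsilon(\delta_x-\nu))-G(\nu)]\,\nu(dx). \tag{3}$$
For bounded $g$, the process $\nu_t(g)$ has drift $-\mathrm{Cov}_{\nu_t}(x,g)$, and its predictable quadratic variation grows at rate at most $\varepsilon\nu_t(|g|^2)$. In particular, the mean loss $\bar x_t=\nu_t(x)$ and the masses $\nu_t(b,1]$ are supermartingales. Since $\nu_t\to\delta_X$ in total variation,
$$\Pr(X>b)\le E\,\nu_t(b,1]. \tag{4}$$

By default $\nu_0=\mu$. The last theorem also needs initial laws satisfying $\nu_0\le(1+C\varepsilon)\mu$, which we call *admissible*. They are within $O(\varepsilon)$ of $\mu$ in total variation.

Define
$$L(t)=\mu(e^{-tx}),\qquad I(t)=\int_0^tL,\qquad \Lambda(t)=\varepsilon(1+I(t)),\qquad \theta(t)=\frac{\Lambda(t)}{L(t)}.$$
Condition (2) gives $L(t)\sim a\Gamma(\gamma+1)t^{-\gamma}$ as $t\to\infty$, and $-L'(t)\le CL(t)/(1+t)$. Thus $I(\infty)$ is finite exactly when $\gamma>1$, which is the origin of the critical dimension. We also have $\varepsilon t\le\theta(t)$ for all $t$, and
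$$\theta(t)\le C\sigma t\qquad(1\le t\le1/\sigma). \tag{5}$$
Finally, put
$$N_t=\exp\Big(-\int_0^t\bar x_s\,ds\Big),\qquad Z_t=N_t\nu_t.$$

**Lemma 2** *Let $|g|\le1$. For every initial law,*
$$EZ_t(g)=\nu_0(e^{-tx}g),\qquad \mathrm{Var}\,Z_t(g)\le\varepsilon t. \tag{6}$$
*For admissible initial laws, $p\ge2$ and $\theta(t)\le1$,*
$$\|Z_t(g)-EZ_t(g)\|_p^2\le C_p\Lambda(t)\big(\Lambda(t)+EZ_t(|g|)\big), \tag{7}$$
$$\|N_t/L(t)-1\|_p\le C_p\,\theta(t)^{1/2}. \tag{8}$$

PROOF: By (3), $Y_s(g)=Z_s(e^{-(t-s)x}g)$ is a martingale on $[0,t]$. Its jumps are at most $2\varepsilon$, and its predictable quadratic variation grows at rate at most $\varepsilon N_sY_s(|g|)\le\varepsilon$. This proves (6).

The Burkholder–Rosenthal inequality (Burkholder (1973)) says that, for a martingale $Y$ and $p\ge2$,
$$\|Y_t-Y_0\|_p\le C_p\big(\|\langle Y\rangle_t\|_{p/2}^{1/2}+\|\sup\nolimits_{s\le t}|\Delta Y_s|\,\|_p\big).$$
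Put $A(t)=\varepsilon\int_0^t\|N_s\|_p\,ds$. Since $\|Y_s(|g|)\|_p\le\|Z_t(|g|)\|_p$, we obtain
$$\|Z_t(g)-EZ_t(g)\|_p\le C_p\big(A(t)^{1/2}\|Z_t(|g|)\|_p^{1/2}+\varepsilon\big). \tag{9}$$
Applied to $|g|$, this gives
$$\|Z_t(|g|)\|_p\le2EZ_t(|g|)+C_p(A(t)+\varepsilon).$$
For $g=1$ it follows that $A'\le C_p\varepsilon(L+A+\varepsilon)$. As $\varepsilon t\le1$, Gronwall's lemma yields $A(t)\le C_p\Lambda(t)$. Substitution in (9) proves (7). The case $g=1$ gives (8), because $EN_t=L(t)+O(\varepsilon)$. ■

For admissible laws, $\bar x_t=Z_t(x)/N_t$ and $EZ_t(x)\le-CL'(t)$. Hence
$$\theta(t)\to0\quad\text{implies that $t\bar x_t$ is tight.} \tag{10}$$

## 3. Characterization of the limit action below the critical dimension

In this section we use the variable $s=x/\varepsilon$. Fix $0<w<e^{-4}$ and put
$$h(z)=\frac1{1+we^{-2z}},\qquad \varphi=\frac{h'}h=2(1-h).$$
These functions are analytic for $\mathrm{Re}\,z>-2$, and
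$$\varphi'=\varphi(\varphi-2). \tag{11}$$

Let $\mathcal C$ consist of the rays $-1+re^{\pm i\pi/4}$, $r\ge0$, oriented counterclockwise around $[0,\infty)$. Write
$$\langle U\rangle=\frac1{2\pi i}\int_{\mathcal C}\varphi(z)U(z)\,dz.$$
Both $\varphi$ and $\log h$ decay exponentially inside the wedge. Cauchy's formula, after an integration by parts in the last case, gives
$$\langle1\rangle=\langle z\rangle=0,\qquad \langle\log(s-z)\rangle=-\log h(s)\quad(s\ge0). \tag{12}$$
All logarithms are principal.

Put $k_z(s)=1/(s-z)$ and $k(s)=1/(1+s)$. For a state $\nu$ define
$$F(z)=\nu(k_z),\qquad f=\nu(k),\qquad H(\nu)=\exp\langle\log F\rangle.$$
By (12), $H(\delta_x)=h(x/\varepsilon)$.

For $z\in\mathcal C$ we have $(1+s)/C\le|s-z|\le C|z|(1+s)$. Moreover, the numbers $k_z(s)$, $s\ge0$, lie in a sector of opening $3\pi/4$ that avoids the negative axis. Therefore
$$\frac f{C|z|}\le|F(z)|\le Cf,\qquad |k_z(s)-k_z(s')|\le C|k(s)-k(s')|. \tag{13}$$
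In particular $\log H=\langle\log(F/f)\rangle$ is bounded, uniformly in $\nu$ and $\varepsilon$.

The next lemma shows that $H$ predicts the outcome once the mean loss is small.

**Lemma 3** *For every initial law $\nu\ne\delta_1$,*
$$|E_\nu h(X/\varepsilon)-H(\nu)|\le C\varepsilon^{1/4}\big(1+\nu(x)/\varepsilon\big).$$

PROOF: Let $G_s(\tau)=H(\nu+\tau(\delta_{\varepsilon s}-\nu))$ for $0\le\tau\le1/2$, and let $d(s)=\nu(|k(s)-k(\cdot)|)\le1$. Along this segment $f$ keeps at least half its value. Differentiating under the integral and using (13), we get
$$|G_s^{(j)}(\tau)|\le C\,(d(s)/f)^j,\qquad j=1,2,3. \tag{14}$$
With $U=1/F$ and $g(s)=\langle k_z(s)U\rangle$,
$$G_s'(0)=Hg(s),\qquad G_s''(0)=H\big(g(s)^2-\langle(k_z(s)U-1)^2\rangle\big).$$

We now integrate these expressions against $\nu$. Since $\nu(sk_z)=1+zF$, (12) gives
$$\nu(g)=0,\qquad \nu(sg)=\langle U\rangle.$$
Since $\nu(k_z^2)=F'$, integration by parts and (11) give
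$$\nu\big(\langle(k_zU-1)^2\rangle\big)=\langle-U'-1\rangle=\langle(\varphi-2)U\rangle.$$

To compute $\nu(g^2)$, move the contour in one factor to $\mathcal C+1/2$ and call its variable $\zeta$. This is allowed because $F$ has no zeros off $[0,\infty)$ and $U(z)\sim-z$ at infinity. We have
$$\nu(k_zk_\zeta)\,U(z)U(\zeta)=\frac{U(\zeta)-U(z)}{z-\zeta}.$$
The term containing $U(z)$ vanishes on integration in $\zeta$, since $z$ lies outside the shifted wedge. The other term gives $\varphi(\zeta)U(\zeta)$ on integration in $z$. Thus $\nu(g^2)=\langle\varphi U\rangle$, and we have proved
$$\nu(G_s'(0))=0,\qquad \nu(G_s''(0))=2\nu(sG_s'(0)). \tag{15}$$

Insert Taylor's formula for $G_s(\varepsilon)$ in (3), where $1-x=\nobreak 1-\varepsilon s$. By (15) the terms of order $1$ and $\varepsilon$ cancel, and (14) leaves
$$|\mathcal LH|\le C\varepsilon^2f^{-3}\,\nu\big((1+s)d^2\big).$$
On the other hand,
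$$\mathcal Lf=\frac\varepsilon2\iint(1+s)(1+s')\big(k(s)-k(s')\big)^2\,d\nu\,d\nu\ \ge\ \frac\varepsilon2\,\nu\big((1+s)d^2\big).$$
Hence $|\mathcal LH|\le C\varepsilon f^{-3}\mathcal Lf$.

Let $T$ be the first time that $f<\varepsilon^{1/4}$. As $0\le f\le1$, we have $E\int_0^\infty\mathcal Lf\,dt\le1$, so Dynkin's formula gives
$$|EH(\nu_{t\wedge T})-H(\nu)|\le C\varepsilon^{1/4}\quad\text{for every }t.$$
On $\{T=\infty\}$, $H(\nu_t)\to h(X/\varepsilon)$ as $t\to\infty$. By Jensen's inequality $1/f\le1+\bar x_t/\varepsilon$, and the right side is a supermartingale. Therefore $\Pr(T<\infty)\le\varepsilon^{1/4}(1+\nu(x)/\varepsilon)$. Since $H$ is bounded, the lemma follows. ■

**Theorem 1** *If $\gamma<1$, then $e^{-2X/\varepsilon}$ converges in law to a variable $B$ with distribution $\mathrm{Beta}(1-\gamma,\gamma)$. In particular, in a regular environment with $m=1$,*
$$\Pr(X>y\varepsilon)\to\frac2\pi\arcsin(e^{-y}),\qquad y\ge0.$$

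PROOF: Take $t=\varepsilon^{-7/8}$. By (5) and (10), $\varepsilon^{1/4}(1+\bar x_t/\varepsilon)\to0$ in probability. The Markov property, Lemma 3 and boundedness give
$$Eh(X/\varepsilon)-EH(\nu_t)\to0.$$

The distribution functions $\varepsilon^{-\gamma}\mu[0,\varepsilon s]$ converge to $as^\gamma$ and are bounded by $Cs^\gamma$. Since $\varepsilon t\to0$ and $\gamma<1$, (6) gives, for each $z\in\mathcal C$,
$$\varepsilon^{-\gamma}EZ_t(k_z)\to a\gamma\int_0^\infty\frac{s^{\gamma-1}}{s-z}\,ds=\frac{a\gamma\pi}{\sin\pi\gamma}\,(-z)^{\gamma-1}.$$
Also $|k_z|\le Ck$ and $\Lambda(t)=O(\varepsilon t^{1-\gamma})=o(\varepsilon^\gamma)$. By (7), the variance of $Z_t(k_z)$ is $o(\varepsilon^{2\gamma})$. So, in the state $\nu_t$,
$$F(z)/f=Z_t(k_z)/Z_t(k_{-1})\to(-z)^{\gamma-1}\quad\text{in probability.}$$
By (13) and dominated convergence, $\log H(\nu_t)$ converges in mean to $(\gamma-1)\langle\log(-z)\rangle=(1-\gamma)\log h(0)$. We conclude that
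$$E\,\frac1{1+we^{-2X/\varepsilon}}\to(1+w)^{\gamma-1},\qquad 0<w<e^{-4}.$$

Expanding in $w$, every subsequential limit of $e^{-2X/\varepsilon}$ has $j$-th moment $(1-\gamma)(2-\gamma)\cdots(j-\gamma)/j!$. These are the moments of $B$, and they determine a law on $[0,1]$. ■

## 4. Characterization of the limit action at and above the critical dimension

Now let $\gamma\ge1$. Put
$$\psi(y)=e^{-y}-1+y,\qquad \chi(y)=\psi(y)/y,\qquad \omega(y)=\psi(y)/y^2.$$
On $[0,\infty)$ we have $0\le\chi\le1$, $0\le\chi'\le1/2$, $0<\omega\le\omega(0)=1/2$ and $|\omega'|\le1/6$. Consider the equation
$$u'=\psi(u)+\frac{L'}L\,u, \tag{16}$$
which for positive $u$ is equivalent to $(L/u)'=-L\,\omega(u)$.

**Lemma 4** *Let $t\to\infty$, and let $\lambda=\lambda(t)$ satisfy $\lambda t\le K$ and $\lambda I(t)/L(t)\to\infty$. The solution of (16) on $[0,t]$ with $u(t)=\lambda$ satisfies $0<u(s)\le C_K/(1+s)$. Moreover:*

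*(a) If $\gamma=1$, then $u(0)\sim2/(a\log t)$.*

*(b) If $\gamma>1$, then (16) has a unique positive solution $u_*$ on $[0,\infty)$ with $su_*(s)\to2(\gamma-1)$ as $s\to\infty$, and $u(0)\to\kappa:=u_*(0)$.*

PROOF: The solution exists and is positive because $\psi$ is Lipschitz on $[0,\infty)$ and $0$ is a solution. For large $D\ge K$, the function $\bar u=D/s$ satisfies $\bar u'\le\psi(\bar u)+\bar uL'/L$ on $[D,\infty)$, because $\psi(y)\ge y^2/3$ on $[0,1]$. Comparison backwards from $t$ gives $u\le\bar u$ on $[D,t]$. Since $u/L$ increases, $u\le1/L(D)$ on $[0,D]$. This proves the bound.

Next,
$$\frac{L(s)}{u(s)}=\frac{L(t)}\lambda+\int_s^tL\,\omega(u). \tag{17}$$
If $\gamma=1$, then $\int_0^tLu=O(1)$. So $1/u(0)=\frac12I(t)+o(I(t))$, which proves (a).

If $\gamma>1$, then $L(t)/\lambda\to0$, and $u(0)$ stays in a compact subset of $(0,\infty)$ by (17) and the bound just proved. Along any subsequence on which $u(0)$ converges, $u$ converges locally uniformly to a positive solution $u_*\le C_K/(1+s)$. By (17),
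$$L(s)/u_*(s)=\int_s^\infty L\,\omega(u_*),$$
and hence $su_*(s)\to2(\gamma-1)$.

If $u_1,u_2$ are two solutions with this behaviour, then $\Delta=L/u_1-L/u_2$ tends to zero, and $|\Delta'|\le u_1u_2|\Delta|/6$. As $u_1u_2$ is integrable, Gronwall's lemma gives $\Delta=0$. This proves (b). ■

The next lemma shows when a set of good actions has too little mass to win, and when it has enough.

**Lemma 5** *Let the initial law be $\nu\ne\delta_1$, let $b\le1/2$, and put $q=\nu[0,b]$. For $0<\lambda\le1$,*
$$\Pr(X\le b)\le\frac{24\,\nu(x)}\lambda+\frac{1-e^{-\lambda q/\varepsilon}}{1-e^{-\lambda/(2\varepsilon)}}. \tag{18}$$
*If $q>0$, then for $b'>b$ and $\tau>0$,*
$$\Pr(X>b')\le\frac{4\varepsilon\tau e^{2b\tau}}{q^2}+\frac{2e^{-(b'-b)\tau}}q. \tag{19}$$

PROOF: Write $S=[0,b]$ and regard $q=\nu(S)$ as a function of the state. For any $\lambda>0$, (3) gives
$$\varepsilon\,e^{\lambda q/\varepsilon}\,\mathcal Le^{-\lambda q/\varepsilon}=-\lambda\bar xq+\lambda\nu(x1_S)+\nu\big((1-x)\psi(\lambda(1_S-q))\big). \tag{20}$$
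If $\lambda\le1$ and $q\le1/2$, the right side is at least $\lambda q(\lambda/24-\bar x)$. So $1-e^{-\lambda q_t/\varepsilon}$ is a supermartingale until $\bar x_t>\lambda/24$ or $q_t>1/2$. On $\{X\le b\}$ one of these events occurs, because $q_t\to1$. The maximal inequality for the two supermartingales gives (18).

For (19), use (4) and $\nu_\tau(b',1]\le Z_\tau(b',1]/Z_\tau(S)$. By (6) and Chebyshev's inequality, the first term in (19) bounds the probability that $Z_\tau(S)<qe^{-b\tau}/2$. On the complementary event, use $EZ_\tau(b',1]\le e^{-b'\tau}$. ■

**Theorem 2** *For every $y>0$,*
$$\Pr\big(X>y\,\varepsilon\log(1/\varepsilon)\big)\to e^{-2y}\quad\text{if }\gamma=1,$$
$$\Pr\big(X>y\,\varepsilon^{1/\gamma}\big)\to e^{-\kappa ay^\gamma}\quad\text{if }\gamma>1.$$
*More generally, put $\kappa_\varepsilon=2/(a\log(1/\varepsilon))$ if $\gamma=1$ and $\kappa_\varepsilon=\kappa$ if $\gamma>1$. For admissible initial laws and $b=y\sigma$,*
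$$\Pr(X>b)-\exp\big(-\kappa_\varepsilon\,\nu_0[0,b]/\varepsilon\big)\to0. \tag{21}$$

PROOF: By (2), it suffices to prove (21). Put $S=[0,b]$, $q_s=\nu_s(S)$, $\ell=\log\log(1/\varepsilon)$ and $t=1/(\sigma\ell)$. Then $\theta(t)$ is of exact order $\ell^{-\gamma}$. For fixed $K>0$, both values
$$\lambda_1=\varepsilon\ell^{\gamma+1},\qquad \lambda_2=K/t$$
satisfy the hypotheses of Lemma 4, and in both cases $u(0)\sim\kappa_\varepsilon$.

LAPLACE TRANSFORM: We first show that, for $\lambda=\lambda_1$ and $\lambda=\lambda_2$,
$$Ee^{-\lambda q_t/\varepsilon}=e^{-\kappa_\varepsilon q_0/\varepsilon}+o(1). \tag{22}$$
Let $\tilde u_s=u(s)N_s/L(s)$ and $V_s=\tilde u_sq_s/\varepsilon$. Between jumps, $V'=V(\chi(u)-\bar x)$ by (16). Combining this with (20), the terms in $\bar x$ cancel, and the drift of $e^{-V}$ is $e^{-V}$ times
$$-V\chi(u)+\frac{\tilde u}\varepsilon\nu(x1_S)+\frac{\nu((1-x)1_S)}\varepsilon\,\psi(\tilde u(1-q))+\frac{\nu((1-x)1_{S^c})}\varepsilon\,\psi(-\varepsilon V).$$
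The second term lies in $[0,bV]$. The third differs from $V\chi(\tilde u)$ by at most $bV+\varepsilon V^2$, since $\psi(y)\le y$ and $\psi'(y)\le y$ for $y\ge0$. The fourth lies in $[0,\varepsilon V^2e^{V/2}]$. The drift is therefore bounded in absolute value by
$$C\big(b+\varepsilon+u(s)\,|N_s/L(s)-1|\big).$$

By (8) and Lemma 4,
$$|Ee^{-V_t}-e^{-V_0}|\le C(b+\varepsilon)t+C_K\int_0^t\frac{\theta(s)^{1/2}}{1+s}\,ds.$$
The first term is $O(1/\ell)$. The integral is $O(\theta(t)^{1/2})$, because $\theta(s)\le C\theta(t)\big((1+s)/(1+t)\big)^\gamma$. Finally, $N_t/L(t)\to1$ in probability, $u(0)/\kappa_\varepsilon\to1$, and $\sup_{v\ge0}|e^{-rv}-e^{-v}|\to0$ as $r\to1$. This proves (22).

LOWER BOUND: Apply (18) at time $t$ with $\lambda=\lambda_2$. Since $\lambda_2/\varepsilon\to\infty$, (22) gives
$$\Pr(X>b)\ge e^{-\kappa_\varepsilon q_0/\varepsilon}-E\min(1,24\,t\bar x_t/K)-o(1).$$
By (10), the upper limit of the expectation tends to zero as $K\to\infty$.

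UPPER BOUND: Put $q_*=\ell^{-\gamma-2}$. Markov's inequality and (22) give
$$\Pr(q_t<q_*)\le e^{1/\ell}Ee^{-\lambda_1q_t/\varepsilon}=e^{-\kappa_\varepsilon q_0/\varepsilon}+o(1).$$
Fix $\eta>0$. On $\{q_t\ge q_*\}$ apply (19) at time $t$, with $b'=(1+\eta)b$ and $\tau=2\log(1/q_*)/(\eta b)$. The conditional probability of $X>b'$ is at most
$$\frac{8\varepsilon}{\eta b}\,q_*^{-2-4/\eta}\log(1/q_*)+2q_*.$$
This tends to zero, because $\varepsilon/b=O(e^{-\ell})$. Hence
$$\Pr(X>(1+\eta)b)\le e^{-\kappa_\varepsilon\nu_0[0,b]/\varepsilon}+o(1).$$
Now replace $b$ by $b/(1+\eta)$. By (2) and admissibility, this changes the exponent by at most $C\eta+o(1)$. Letting $\eta\to0$ proves (21). ■

## 5. Optimality and rank of the limit action

The usual measure of performance is the average penalty $M(n)=\int c_\alpha P_n(d\alpha)$. By Lemma 1,
$$\lim_{n\to\infty}E\,M(n)=c^*+(1-c^*)\,EX.$$
The following theorem therefore gives the sharp form of $\varepsilon$-optimality.

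**Theorem 3** *For every $\gamma>0$, all moments of $X/\sigma$ converge to those of its limit law. In a regular environment,*
$$EX\sim\begin{cases}\varepsilon\log2,& m=1,\\[2pt] \tfrac12\,\varepsilon\log(1/\varepsilon),& m=2,\\[2pt] \Gamma(1+2/m)\,\big(\varepsilon/(\kappa a)\big)^{2/m},& m\ge3.\end{cases}$$

PROOF: Let $y_0\le y\le1/\sigma$, where $y_0$ is a large constant, and take $t=1/(\sigma\sqrt y)$. By (5), $\theta(t)\le C/\sqrt y\le1$. From (4), (6) and (8), for every $p\ge2$,
$$\Pr(X>y\sigma)\le\Pr\big(N_t<L(t)/2\big)+2e^{-\sqrt y/2}\,\frac{L(t/2)}{L(t)}\le C_p\,y^{-p/4}.$$
For $y>1/\sigma$ the probability is zero. So every power of $X/\sigma$ is uniformly integrable, and Theorems 1 and 2 give the result. For $m=1$ we use that the arcsine law has $E\log B=-2\log2$. ■

We finally compare the limit action with those that were discarded. Let $J$ be the number of distinct actions ever tried. Let $R$ be one plus the number of them whose penalty probability is smaller than that of $\alpha_\varepsilon$. Put
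$$\rho=\frac1{1-c^*}\int_0^\infty\frac{e^{-t}}{L(t)}\,dt.$$

**Theorem 4** *If $P_0$ has no atoms, then $\varepsilon J\to\rho$ in probability. Moreover:*

*(a) If $\gamma<1$, then $\varepsilon^{1-\gamma}R$ converges in law to $\rho a\,(-\tfrac12\log B)^\gamma$.*

*(b) If $\gamma=1$, then $R/\log(1/\varepsilon)$ converges in law to an exponential variable with mean $\rho a/2$.*

*(c) If $\gamma>1$, then $0<\kappa<\rho$ and*
$$\Pr(R=j)\to\frac\kappa\rho\Big(1-\frac\kappa\rho\Big)^{j-1},\qquad j\ge1.$$

*In particular, in a regular environment $\Pr(R=1)$ has a positive limit if and only if $m\ge3$.*

PROOF: At time $t$ the automaton's measure is $W_tP_0$ plus atoms at rewarded actions, where $W_t$ is multiplied by $1-\varepsilon$ at each reward. We realize the process using an independent sequence $\xi_1,\xi_2,\dots$ with common law $P_0$, together with auxiliary randomness. At each trial, with probability $W_t$ the next unused $\xi_i$ is played; otherwise an atom is chosen according to its weight. The actions tried are then $\xi_1,\dots,\xi_J$.

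NUMBER OF ACTIONS: This part holds for all admissible initial laws. The drift of $W$ is $-(1-\bar x)W$. So $e^tN_tW_t$ is a martingale, with variance at most $\varepsilon te^{2t}$. Together with (6), this gives, for fixed $t$,
$$W_t\to e^{-t}/L(t),\qquad \bar x_t\to-L'(t)/L(t)\quad\text{in mean.}$$
The probability that $\bar x$ exceeds $1/2$ at or after time $T$ is at most $2E\bar x_T$. The expected integral of $W$ from $T$ until this happens is at most $2EW_T$. Letting $\varepsilon\to0$ and then $T\to\infty$, we find
$$\frac1{1-c^*}\int_0^\infty W_t\,dt\to\rho\quad\text{in probability.}$$
The left side is the total compensator of $\varepsilon$ times the number of $\xi_i$ used. The predictable quadratic variation of the compensated process is $\varepsilon$ times its compensator, so it tends to zero in probability. Hence $\varepsilon J\to\rho$.

CASES (a) AND (b): For fixed $r,y>0$, the number of $i\le r/\varepsilon$ with $x(\xi_i)<y\sigma$ is binomial, with mean asymptotic to $ray^\gamma\sigma^\gamma/\varepsilon\to\infty$. Its ratio to this mean tends to one in probability. By monotonicity, the convergence is locally uniform in $(r,y)$. Taking $r=\varepsilon J$ and $y=X/\sigma$ gives
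$$\varepsilon\sigma^{-\gamma}R-\rho a(X/\sigma)^\gamma\to0\quad\text{in probability.}$$
Theorems 1 and 2 now give (a) and (b).

CASE (c): By (16), $(e^{-t}u_*/L)'=-e^{-t}(1-e^{-u_*})/L$. Therefore
$$0<\kappa=\int_0^\infty\frac{e^{-t}}{L(t)}\big(1-e^{-u_*(t)}\big)\,dt<\rho.$$

Put $v(\alpha)=a\,x(\alpha)^\gamma/\varepsilon$, so that $P_0(v\le y)\sim\varepsilon y$. Let $\Pi_\varepsilon=\sum_{i\le J}\delta_{v(\xi_i)}$ and $Y_\varepsilon=v(\alpha_\varepsilon)$. Take a continuous $g:[0,\infty)\to(0,1]$ that equals one outside a compact set, and consider the initial measure $g(v)P_0/D_\varepsilon$, where
$$D_\varepsilon=P_0(g(v))=1-\varepsilon\int_0^\infty(1-g)+o(\varepsilon).$$
Its law of loss is admissible. Denote the corresponding expectation by $E^g$.

The event $\{J=j,\ Y_\varepsilon>y\}$ depends only on $\xi_1,\dots,\xi_j$ and the auxiliary randomness. Changing the law of these $j$ variables and summing over $j$, we obtain
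$$E\Big[\prod_{i\le J}g(v(\xi_i));\ Y_\varepsilon>y\Big]=E^g\big[D_\varepsilon^{\,J};\ Y_\varepsilon>y\big].$$
Under the new measure we still have $\varepsilon J\to\rho$, and (21) applies. The right side therefore converges to
$$\exp\Big(-\rho\int_0^\infty(1-g)-\kappa\int_0^yg\Big).$$

Let $\Pi$ be a Poisson process of rate $\rho$ on $[0,\infty)$. Mark its points independently with probability $\kappa/\rho$, and let $Y$ be the first marked point. The last display equals $E[\prod_{v\in\Pi}g(v);\,Y>y]$. Convergence of these Laplace functionals, for all $g$ and $y$, gives $(\Pi_\varepsilon,Y_\varepsilon)\to(\Pi,Y)$ in law, with the vague topology on point measures.

Since $Y_\varepsilon$ is a point of $\Pi_\varepsilon$ and $\Pi$ has no multiple points, the rank of $Y_\varepsilon$ in $\Pi_\varepsilon$ converges in law to the rank of $Y$ in $\Pi$. The former is $R$, and the latter is geometric with parameter $\kappa/\rho$. ■
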